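\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Excess}{\mathsf{ExcessErr}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}

\title{The Five Rates of Reconstruction from Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point of $\R^d$ is to be recovered from $T$ adaptive linear queries whose answers carry bounded adversarial noise. Filmus, Moran and Nesterova showed that in Euclidean space the minimax error approaches its limit doubly exponentially fast. We determine all the rates that can occur when one norm governs the noise and another measures the error, provided both unit spheres are analytic and positively curved.

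There are exactly five. The excess error is eventually zero, or it decays \emph{triply} exponentially, doubly exponentially, exponentially or polynomially. We give a geometric criterion for each case, with matching upper and lower bounds. All five occur in $\R^4$ with Euclidean queries. In every dimension, an arbitrarily small change of the Euclidean loss allows finitely many queries to attain the limit exactly.

The classification rests on a robust Jung theorem for such pairs of norms. Its stability exponent is $1$, $1/2$, or less than $1/2$, and the last two cases give the two slow rates. The three fast rates are distinguished by how the extremal simplices can move.
\end{abstract}

\section{Introduction}

This paper is about the following question:
\begin{quote}
\emph{How quickly can linear measurements approach the best possible accuracy, and what decides the speed?}
\end{quote}
Fix $d\ge2$ and two norms on $\R^d$: a \emph{noise norm} $|\cdot|$, with dual norm $|\cdot|_*$, and a \emph{loss norm} $\|\cdot\|$. The \emph{linear reconstruction game} concerns a secret $x^*\in\R^d$ and lasts $T$ rounds. In each of them:
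\begin{enumerate}
\item The reconstructor, knowing all earlier answers, picks a linear functional $v$ with $|v|_*=1$.
\item The adversary returns any number $r$ with $|r-v(x^*)|\le\delta$.
\end{enumerate}
The reconstructor then names a point $\hat x$ and pays $\|\hat x-x^*\|$.

Filmus, Moran and Nesterova \cite{FMN} studied this game, a continuous relative of the reconstruction attacks of Dinur and Nissim \cite{DN}, when both norms are Euclidean. The minimax error then tends to $\sqrt{2d/(d+1)}\,\delta$, and they proved that the excess over this limit is $2^{-2^{\Theta(T)}}\delta$. Other norms appear as soon as some coordinates of the secret matter more than others, or some directions are noisier than others. Equal norms give the game in a normed space.

The excess error is the learning curve of the game. Moran and Nesterova \cite{MN}, working with distance queries, raised the problem of how such curves depend on the geometry, and in particular of when finitely many queries attain the limit. The Euclidean theorem does not say whether the doubly exponential curve is a general law or a consequence of symmetry.

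\begin{mdframed}
\begin{center}\textbf{Main Question}\end{center}
Which learning curves does the linear reconstruction game have, and which property of the two norms selects among them?
\end{mdframed}

\section{Main results}\label{sec:results}

Call a norm \emph{regular} if, away from the origin, it is real-analytic and its square has a positive definite Hessian. Equivalently, its unit sphere is analytic and positively curved. Every norm is a limit of regular ones. \emph{Both norms are assumed regular throughout, and all constants may depend on them.}

Distances and diameters are measured in the noise norm. Balls $B(o,R)$ are taken in the loss norm, and $\rad S$ is the least radius of a ball containing $S$. The \emph{Jung constant} of the pair is
\[
J=\max\{\rad S:\ \diam S\le1\}.
\]
Let $\OPT(T,\delta)$ be the least worst-case loss of a deterministic reconstructor. As in the Euclidean case it tends to $2J\delta$ (Lemma~\ref{lem:queries}), and we put $\Excess(T,\delta)=\OPT(T,\delta)-2J\delta$.

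\begin{mdframed}[nobreak=true]
\begin{maintheorem}[Five rates]\label{thm:five}
For every pair of regular norms, $\Excess(T,\delta)/\delta$ has one of the following forms for all large $T$:
\[
0,\qquad 2^{-2^{2^{\Theta(T)}}},\qquad 2^{-2^{\Theta(T)}},\qquad 2^{-\Theta(T)},\qquad T^{-\Theta(1)}.
\]
\end{maintheorem}
\end{mdframed}

Two geometric notions decide which form applies.

\paragraph{The Jung exponent.}
Let $S$ be compact with $\diam S\le1$, and let $\cC(S)=\{o: S\subseteq B(o,J)\}$. The \emph{depth} of $x\in S$ is
\[
\dep_S(x)=\max_{o\in\cC(S)}\bigl(J-\|x-o\|\bigr).
\]
Thus a point has small depth if it is near the boundary of every ball of radius $J$ that contains $S$. We say that the \emph{robust Jung inequality holds with exponent $\gamma$} if there are constants $N,C$ such that every such $S$ admits a set $M$ of at most $N$ points with
\[
\dist(x,M)\le C\dep_S(x)^\gamma\qquad\text{for all }x\in S.
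\]
With $0^0=1$, this always holds for $\gamma=0$. The \emph{Jung exponent} $\theta$ is the supremum of the $\gamma\in[0,1]$ for which it holds.

\paragraph{Slides and swings.}
A \emph{Jung simplex} is an inclusion-minimal finite set of diameter at most $1$ and radius $J$. We will see that when $\theta=1$, every Jung simplex has $d+1$ vertices and all its edges have length $1$. For $z\ne0$ let $v_z$ be the derivative of the noise norm at $z$. The \emph{slab} of an edge $xy$ is the region between the two level hyperplanes of $v_{x-y}$ through $x$ and $y$.

A \emph{motion} is a $C^1$ path $(x_0(t),\dots,x_d(t))$ of Jung simplices in which each edge vector $x_i(t)-x_j(t)$ either is constant or has a nowhere vanishing derivative. Edges of the first kind are \emph{idle}, and we require that some edge is not idle. A motion is a \emph{slide} if the slab of each idle edge stays in place. It is a \emph{swing} if each idle edge itself stays in place. Every swing is a slide.

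\begin{mdframed}[nobreak=true]
\begin{maintheorem}[Geometric characterization]\label{thm:char}
Every pair of regular norms belongs to exactly one row of the following table.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
Geometry & $\Excess(T,\delta)/\delta$ & Queries for excess $\eps\delta$\\ \hline
$\theta=1$, no slide & $0$ for large $T$ & $\Theta(1)$\\
$\theta=1$, a slide but no swing & $2^{-2^{2^{\Theta(T)}}}$ & $\Theta(\log\log\log(1/\eps))$\\
$\theta=1$, a swing & $2^{-2^{\Theta(T)}}$ & $\Theta(\log\log(1/\eps))$\\
$\theta=1/2$ & $2^{-\Theta(T)}$ & $\Theta(\log(1/\eps))$\\
$\theta<1/2$ & $T^{-\Theta(1)}$ & $(1/\eps)^{\Theta(1)}$
\end{tabular}
\end{center}
\end{maintheorem}
\end{mdframed}

Main Theorem~\ref{thm:five} follows at once. In Euclidean space a generic rotation of the regular simplex is a swing, which recovers the rate of \cite{FMN}. The last theorem keeps their queries and changes only the loss.

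\begin{mdframed}[nobreak=true]
\begin{maintheorem}[All five rates occur]\label{thm:examples}
Let the noise norm be Euclidean.
\begin{enumerate}
\item For $d=4$, each of the five rates occurs for some regular loss norm.
\item For every $d\ge2$, there are regular loss norms arbitrarily close to the Euclidean norm, in $C^\infty$ on the sphere, for which the excess error is eventually zero.
\end{enumerate}
\end{maintheorem}
\end{mdframed}

\paragraph{Comparison with prior work.}
The closest work is \cite{FMN}. From it we take the use of witnesses, the idea of querying their edges to square the error, and the insight that a robust Jung theorem should control the rate. Our doubly exponential lower bound adapts the rotating simplex of \cite{MN,FMN}. The work \cite{MN} identifies the limiting error for distance queries in totally bounded metric spaces, and proves lower bounds on the rate in convex Euclidean sets. Neither paper classifies rates.

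Recovery under bounded noise is a classical subject of information-based complexity \cite{Pla}. Jung constants in normed spaces are studied in \cite{BM,BG}, and an early quantitative form of the Euclidean equality case is due to Dekster \cite{Dek}. The form of our result is modelled on the classifications of universal learning rates \cite{BHMHY,HM}, although the proofs are unrelated. Other borrowed arguments are credited where they are used.

\paragraph{Organization.}
Section~\ref{sec:overview} explains the ideas and states the robust Jung theorem. Section~\ref{sec:model} collects basic facts, Section~\ref{sec:proofs} proves the main theorems, and Section~\ref{sec:open} lists open problems. Appendix~\ref{app:jung} proves the robust Jung theorem, and Appendix~\ref{app:tame} supplies the tools from tame geometry.

\section{Technical Overview}\label{sec:overview}

Take $\delta=1/2$. The points consistent with the answers form the \emph{feasible region} $\Phi$, an intersection of slabs of width $1$, and the reconstructor's loss is $\rad\Phi$. A \emph{witness} is a tuple of $d+1$ points of $\Phi$ whose radius is at least $J$.

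\subsection{A robust Jung theorem}

Let $g_z$ be the derivative of the loss norm at $z\neq0$. Let $W$ be a Jung simplex whose smallest enclosing ball has center $o$. A vertex $x$ is a \emph{corner} if
\[
g_{x-o}\in\operatorname{int}\operatorname{cone}\{v_{x-y}:\ y\in W,\ |x-y|=1\}.
\]
This says that every displacement of $x$ that respects the diameter to first order moves $x$ strictly into the ball. The pair of norms is \emph{rigid} if all vertices of all Jung simplices are corners.

\begin{theorem}[Robust Jung theorem for regular norms]\label{thm:jung}
Exactly one of the following holds.
\begin{enumerate}
\item The pair is rigid, and the robust Jung inequality holds with exponent $1$.
\item The pair is not rigid, and the inequality holds with exponent $1/2$ and with no larger one.
\item The pair is not rigid, and there is $\gamma\in(0,1/2)$ such that $\theta\le\gamma$ and, for every small $\eta>0$, some compact set of diameter at most $1$ contains a path of diameter $\eta^\gamma$ all of whose points have depth at most $\eta$.
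\end{enumerate}
\end{theorem}

The robust Jung theorem of \cite{FMN} corresponds to the Euclidean instance of the first case.

\subsection{The three fast rates}

For a rigid pair, querying the edges of a simplex cuts out a cone at each vertex. A witness within distance $\rho$ of the simplex must lie within $O(\rho^2)$ of the apexes of these cones. So boundedly many queries square the uncertainty. A swing lets the adversary prevent anything faster.

Without a swing the reconstructor has a shortcut. If it knows the direction of an edge very accurately, a few slightly tilted queries reveal both endpoints. The absence of swings then leaves boundedly many candidates for the direction of a further edge, and so on. In this way $O(1)$ queries locate every witness of diameter at most $1+\sigma$ to within $\sigma^{\Omega(1)}$, however small $\sigma$ is.

The tilt depends on $\sigma$, and the reconstructor does not know the scale at which the adversary is playing. Up to powers there are $\log\log(1/\eps)$ scales. Binary search among them costs $\log\log\log(1/\eps)$ queries, and a slide lets the adversary force this search. Without a slide no tilting is needed, and the answers themselves reveal the scale.

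\subsection{The two slow rates}

A vertex that is not a corner can be displaced by about $s$ so that it leaves the ball by about $s^2$. Only a query at distance about $s$ from the functional of an edge detects this. Each dyadic scale therefore needs its own query.

When $\theta=1/2$ we match this bound with a graded net of queries, refined around boundedly many points each time the excess is halved. When $\theta<1/2$ the adversary preserves a long path of small depth. A polytope that contains this path and has nearly optimal radius needs polynomially many facets.

\section{Model and Definitions}\label{sec:model}

The letters $c,C,\gamma$ denote positive constants that depend only on the norms and may change from line to line. A \emph{unit} vector or functional has noise norm, or dual noise norm, equal to $1$. Tuples carry the maximum norm. We write
\[
\sigma_k=2^{-2^k}.
\]

Rescaling secrets and answers shows that $\OPT$ is linear in $\delta$, so we fix $\delta=1/2$. A transcript $(v_t,r_t)_t$ has feasible region $\Phi=\{x:|v_t(x)-r_t|\le1/2\text{ for all }t\}$. Against a deterministic reconstructor, any point of $\Phi$ could have been the secret. Hence $\OPT$ is the value of the game in which the adversary must keep $\Phi$ nonempty and receives $\rad\Phi$. These reductions are as in \cite{FMN}. The \emph{margin} of a point $x$ in $(v,r)$ is $1/2-|v(x)-r|$.

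Let $F$ be the square of a regular norm. Its Hessian is homogeneous of degree $0$, so it is uniformly bounded and uniformly positive definite. Therefore $DF$ is bi-Lipschitz and
\begin{equation}\label{eq:convex}
F(y)-F(x)-DF(x)(y-x)\asymp|y-x|^2\qquad\text{for all }x,y.
\end{equation}

\begin{lemma}[Queries]\label{lem:queries}\leavevmode
\begin{enumerate}
\item[(a)] For unit vectors $z,w$ we have $1-v_w(z)\asymp|z-w|^2\asymp|v_z-v_w|_*^2$. For nonzero $u,z$ we have $|u|-v_z(u)\le C|u-z|^2/|u|$. In particular, $v_z(u)\le1$ implies $|u|\le1+C|u-z|^2$. This applies to every $u\in\Phi-\Phi$ once $v_z$ has been queried.
\item[(b)] Let $S$ be compact with $\diam S\le1$. The \emph{midpoint answer} $r=\frac12(\max_Sv+\min_Sv)$ satisfies
\[
r+\tfrac12-v(x)\ge\tfrac12\Bigl(1-\max_{y\in S}v(x-y)\Bigr)\ge0\qquad(x\in S),
\]
and likewise for $(-v,-r)$. So it keeps $S$ feasible.
\item[(c)] For large $T$, a fixed list of $T$ queries ensures $\diam\Phi\le1+CT^{-2/(d-1)}$. Hence
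\[
J\le\OPT(T,1/2)\le J+CT^{-2/(d-1)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (a) is \eqref{eq:convex}, together with the bi-Lipschitz property of $DF$. The second follows because $u/|u|$ and $z/|z|$ are within $2|u-z|/|u|$ of each other. For (b), use $\max_Sv\ge v(x)$. For (c), query $v_z$ for all $z$ in an $\alpha$-net of the unit sphere with $O(\alpha^{1-d})$ points. By (a), every $u\in\Phi-\Phi$ has $(1-C\alpha^2)|u|\le1$. The lower bound follows from (b).
\end{proof}

\begin{lemma}[Centers]\label{lem:centers}
Let $S$ be compact, with at least two points.
\begin{enumerate}
\item[(a)] The smallest ball containing $S$ has a unique center $o$. There are $x_0,\dots,x_d\in S$ on its boundary and convex weights with $\sum\lambda_ig_{x_i-o}=0$. Conversely, if convex weights satisfy $\sum\lambda_ig_{z_i}=0$, then any points $y_i$ have radius at least $\sum\lambda_ig_{z_i}(y_i)$.
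\item[(b)] If $\diam S\le1$ and $S\subseteq B(o',J+\eps)$ with $0\le\eps\le1$, then $\dist(o',\cC(S))\le C\sqrt\eps$.
\item[(c)] If $W$ is a Jung simplex with center $o$ and $\|p-o\|\ge J+\alpha$ with $0\le\alpha\le1$, then $\rad(W\cup\{p\})\ge J+c\alpha^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:convex}, the function $H(o')=\max_{x\in S}\|x-o'\|^2$ is strongly convex. Its optimality condition and Carath\'eodory's theorem give the first part of (a). The converse holds because $\sum\lambda_ig_{z_i}(y_i)=\sum\lambda_ig_{z_i}(y_i-o')\le\max_i\|y_i-o'\|$ for every $o'$.

For (b), suppose $o'\notin\cC(S)$, and let $o''$ be the last point of $\cC(S)$ on the segment from $o$ to $o'$. Then $H(o'')=J^2$, and the derivative of $H$ at $o''$ towards $o'$ is nonnegative. So $(J+\eps)^2\ge J^2+c|o'-o''|^2$.

For (c), note that $\cC(W)=\{o\}$. If $W\cup\{p\}$ has radius $J+\eps$ with $\eps\le1$, then (b) gives $\alpha\le\eps+C\sqrt\eps$.
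\end{proof}

By (a), the radius of a compact set is attained on at most $d+1$ of its points. In particular Jung simplices exist, have at most $d+1$ vertices, and lie on the boundary of their smallest enclosing balls.

\section{Proofs}\label{sec:proofs}

By Theorem~\ref{thm:jung}, the rows of the table in Main Theorem~\ref{thm:char} are exhaustive and exclusive, and $\theta=1$ exactly for rigid pairs. In Sections~\ref{sec:apex} and~\ref{sec:rigid} the pair is rigid.

\subsection{Querying the Edges of a Simplex}\label{sec:apex}

A corner has at least $d$ neighbors at distance $1$. So every Jung simplex is equilateral with $d+1$ vertices, and at each vertex $x$ the $d$ functionals $v_{x-y}$ form a basis. Define the \emph{defect} of a tuple $W=(x_0,\dots,x_d)$ by
\[
\beta(W)=(\diam W-1)_++(J-\rad W)_+.
\]
The zero set $\cW$ of $\beta$ consists of the labelled Jung simplices, and it is compact up to translation. The \L ojasiewicz inequality (Appendix~\ref{app:tame}) gives
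\begin{equation}\label{eq:loj}
\dist(W,\cW)\le C\beta(W)^\gamma\qquad\text{whenever }\beta(W)\le1.
\end{equation}
To \emph{query the edges} of a tuple $A=(a_i)$ is to query all the functionals $v_{a_i-a_j}$ with $i<j$.

\begin{lemma}[Apex lemma]\label{lem:apex}
There is $\rho_0>0$ with the following property. Suppose that $\dist(A,\cW)\le\rho_0$ and the edges of $A$ have been queried. Then the answers determine a tuple $A^+$ such that every tuple $W$ in $\Phi$ with $|W-A|\le\rho_0$ and $\rad W\ge J-\eta$, where $\eta\ge0$, satisfies
\[
|W-A^+|\le C\bigl(|W-A|^2+\eta\bigr).
\]
\end{lemma}

\begin{proof}
Write $v_{ij}=v_{a_i-a_j}$. Let $r_{ij}$ be the answers, with $r_{ji}=-r_{ij}$. For small $\rho_0$, compactness shows that $(v_{ij})_{j\ne i}$ is a basis with uniformly bounded inverse. Define $a_i^+$ by the equations $v_{ij}(a_i^+)=r_{ij}+1/2$ for $j\ne i$. Then $v_{ij}(a_i^+-a_j^+)=1$, so Lemma~\ref{lem:queries}(a) gives
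\begin{equation}\label{eq:apexupper}
\rad A^+\le J\diam A^+\le J+C|A^+-A|^2.
\end{equation}
Put $h_i=a_i^+-x_i$. Feasibility gives $v_{ij}(h_i)\ge0$. Also
\[
v_{ij}(h_i)+v_{ji}(h_j)=1-v_{ij}(x_i-x_j)\le4\rho_0,
\]
so $|h|\le C\rho_0$.

Let $o$ be the center of $W$, let $g_i=g_{x_i-o}$, and take weights $\lambda_i$ as in Lemma~\ref{lem:centers}(a). We claim that for small $\rho_0$, all coordinates of $\lambda_ig_i$ in the basis $(v_{ij})_{j\neq i}$ are at least $c$. To see this, let $W$ and $A$ converge to a Jung simplex. The centers and the $g_i$ converge too. Every limit of the weights is strictly positive, since otherwise a proper subset of the limit would have radius $J$. Each limit vertex is a corner, so the claim follows by compactness.

Lemma~\ref{lem:centers}(a) now gives
\[
\rad A^+\ge\rad W+\sum_i\lambda_ig_i(h_i)\ge J-\eta+c|h|.
\]
Together with \eqref{eq:apexupper}, this yields $|h|\le C(\eta+|W-A|^2+|h|^2)$. For small $\rho_0$ the last term is absorbed by the left side.
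\end{proof}

A witness \emph{survives} a query if it remains in $\Phi$. The \emph{spread} of a set of witnesses is its diameter in the space of tuples.

\begin{corollary}\label{cor:apex}
There is $\rho_1\in(0,1/2)$ such that the following hold.
\begin{enumerate}
\item[(a)] If the edges of $A\in\cW$ have been queried and $\zeta=|A-A^+|$, then every witness within $2\rho_1$ of $A$ satisfies $\zeta/2\le|W-A|\le2\zeta$.
\item[(b)] \emph{(Squaring.)} Take a set of witnesses within $\rho_1$ of $\cW$, with spread at most $\rho\le\rho_1$. After $O(1)$ queries, its survivors have spread at most $\rho^2$ and defects at most $\rho^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the lemma gives $|W-A^+|\le\frac12|W-A|$. In (b), query the edges of any member of the set. By Lemmas~\ref{lem:apex} and~\ref{lem:queries}(a), the spread and the defects drop to $C\rho^2\le\rho^{3/2}$. Do this twice.
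\end{proof}

\subsection{Proof of Main Theorem~\ref{thm:char}: rigid pairs}\label{sec:rigid}

\subsubsection{Upper bounds}

\paragraph{Preprocessing.}
Every strategy starts with $O(1)$ queries that ensure $\diam\Phi\le1+\beta_0$, for a small constant $\beta_0$ chosen last. We translate so that $0\in\Phi$ at this moment. Let $\cW_0=\{W\in\cW:|W|\le3\}$. By \eqref{eq:loj}, every witness $W$ has a tuple $\overline W\in\cW_0$ with
\[
|W-\overline W|\le C\beta(W)^\gamma\le\rho_1.
\]
If at the end all witnesses have defect at most $\eps$, then $\rad\Phi\le J(1+\eps)$.

\paragraph{The doubly exponential bound.}
Split the witnesses into $O(1)$ groups of spread at most $\rho_1\le\sigma_0$, and square each group $k$ times. This takes $O(k)$ queries and leaves defects at most $\sigma_k$.

\paragraph{Locating witnesses.}
The two faster strategies share a procedure. For an edge $e=ij$ with $i<j$, write $e(W)=x_i-x_j$. Its \emph{slab data} are $(e(W),v_{e(W)}(x_i))$, and its \emph{position data} are $(x_i,x_j)$. For a set $E$ of edges, $\pi_E(W)$ lists the data of the edges in $E$. Appendix~\ref{app:tame} proves the following.

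\begin{lemma}[Candidates for a further edge]\label{lem:list}
Suppose that there is no slide and $\pi$ denotes slab data, or that there is no swing and $\pi$ denotes position data. For every proper subset $E$ of the edges and every vector $\xi$, there is a set $U$ of $O(1)$ unit vectors such that each $W\in\cW_0$ has an edge $e\notin E$ with
\[
\dist(e(W),U)\le C|\pi_E(W)-\xi|^\gamma.
\]
The constants do not depend on $\xi$. For $E=\emptyset$ the right side is $0$.
\end{lemma}

\begin{lemma}[Location]\label{lem:locate}\leavevmode
\begin{enumerate}
\item[(a)] If there is no slide, then $O(1)$ queries produce $O(1)$ tuples in $\cW$ such that every surviving witness $W$ is within $C\beta(W)^\gamma$ of one of them.
\item[(b)] If there is no swing, then for every small $\sigma>0$, $O(1)$ queries produce $O(1)$ tuples in $\cW$ such that every surviving witness of defect at most $\sigma$ is within $C\sigma^\gamma$ of one of them.
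\end{enumerate}
The constants depend on neither $\sigma$ nor $\beta_0$.
\end{lemma}

\begin{proof}
In (a), use slab data and put $\tau=\beta(W)$. In (b), use position data, put $\tau=\sigma$, and consider only witnesses of defect at most $\sigma$.

We build a tree whose nodes are pairs $(E,\xi)$. A node \emph{describes} $W$ if $|\pi_E(\overline W)-\xi|\le C\tau^\gamma$, with constants depending on its level. The root has $E=\emptyset$ and describes every witness. At a node where $E$ is proper, take the set $U$ of Lemma~\ref{lem:list}. If the node describes $W$, then there are $e=ij\notin E$ and $u\in U$ with
\begin{equation}\label{eq:near}
|e(W)-u|\le\phi\quad\text{and}\quad|W-\overline W|\le\phi,\qquad\text{where }\phi=C\tau^\gamma.
\end{equation}
For every choice of $e$ and $u$ we create a child with edge set $E\cup\{e\}$. Its new data come from the following observation. Suppose that \eqref{eq:near} holds and that a query $v$ with $|v-v_u|_*\le C\sqrt\phi$ receives the answer $r$. By Lemma~\ref{lem:queries}(a), $v(x_i-x_j)\ge1-C\phi$. So if $W$ survives, then
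\begin{equation}\label{eq:read}
|v(x_i)-r-\tfrac12|\le C\phi.
\end{equation}

In (a), query $v_u$. Then $(u,r+\frac12)$ gives the slab data of $e$ in $\overline W$ to within $C\phi$. This step does not require knowing $\phi$.

In (b), $\phi$ is known. Query $v_u$ and the normalizations of $v_u+\sqrt\phi\,\ell_k$, where $\ell_1,\dots,\ell_d$ are the coordinate functionals. By \eqref{eq:read}, the answers determine each number $\sqrt\phi\,\ell_k(x_i)$ to within $C\phi$. Hence they determine $x_i$, and then $x_j$, to within $C\sqrt\phi$.

In both cases, a surviving witness described by a node is described by one of its children. The tree has bounded degree and depth $\binom{d+1}2$. At each leaf, where $E$ contains all edges, output a tuple $A\in\cW_0$ minimizing $|\pi_E(A)-\xi|$. If the leaf describes $W$, then $|\pi_E(A)-\pi_E(\overline W)|\le C\tau^\gamma$. Finally, $\pi_E$ has a Lipschitz inverse on $\cW_0$. This is clear for position data. Slab data determine each vertex through a linear system with uniformly bounded inverse.
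\end{proof}

\paragraph{No slide: finitely many queries.}
Apply Lemma~\ref{lem:locate}(a), and fix its constants $C,\gamma$. For each output $A$, query its edges and consider the witnesses with $|W-A|\le C\beta(W)^\gamma$. For small $\beta_0$, Corollary~\ref{cor:apex}(a) applies to them, and $4\zeta\le\rho_1$ if any of them survives.

If $\zeta=0$, they all equal $A$ and have defect $0$. If $\zeta>0$, their spread is at most $4\zeta$, while each has defect at least $(\zeta/2C)^{1/\gamma}$. After $k$ squarings, the survivors have defect at most $(4\zeta)^{2^k}$. Since $4\zeta\le1/2$, these two bounds are incompatible for some $k$ independent of $\zeta$. So after $O(1)$ queries every witness has defect $0$, and $\rad\Phi\le J$.

\paragraph{No swing: the triply exponential bound.}
Fix the constants $C,\gamma$ of Lemma~\ref{lem:locate}(b). Choose $k_0\ge1$ such that $8C\sigma_k^\gamma\le\sigma_{k-k_0}$ for all $k\ge k_0$, and then a large constant $a_0\ge k_0$. Split the witnesses into $O(1)$ groups of spread at most $\sigma_{a_0}$.

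Given $K>a_0$, treat each group as follows. Maintain integers $a\le b$, initially $a_0$ and $K$, such that
\begin{itemize}
\item the survivors of the group have spread at most $\sigma_a$;
\item none of them has defect in $(\sigma_K,\sigma_b]$.
\end{itemize}
While $b-a>8k_0$, put $k=\lfloor(a+b)/2\rfloor$, apply Lemma~\ref{lem:locate}(b) with $\sigma=\sigma_k$, and query the edges of all its outputs. If no survivor of the group has defect at most $\sigma_k$, set $b=k$. Otherwise some survivor is within $C\sigma_k^\gamma\le\rho_1$ of an output $A$. Then all survivors are within $2\rho_1$ of $A$, and hence within $4C\sigma_k^\gamma$ of $A$ by Corollary~\ref{cor:apex}(a). In this case set $a=k-k_0$.

Each iteration multiplies $b-a$ by at most $3/4$. When the loop ends, $8k_0$ squarings bring all defects to at most $\sigma_b$, and therefore to at most $\sigma_K$. Thus $O(\log K)$ queries give excess at most $J\sigma_K$.

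\subsubsection{Lower bounds}

Let $W(t)$ be a motion. Restrict it to a compact interval on which every edge $e$ that is not idle satisfies $|e(W(t))-e(W(t'))|\ge c|t-t'|$.

\begin{lemma}\label{lem:dodge}
For every unit functional $v$ and every subinterval $I$ of length $\ell$, there is $t\in I$ such that $|v(e(W(t)))|\le1-c\ell^2$ for all edges $e$ that are not idle.
\end{lemma}

\begin{proof}
Write $v=v_w$ with $|w|=1$. For each such edge and each sign, the times with $|e(W(t))\pm w|\le c'\ell$ lie in an interval of length $Cc'\ell$. For small $c'$ these intervals do not cover $I$. Apply Lemma~\ref{lem:queries}(a).
\end{proof}

\paragraph{A swing: the doubly exponential bound.}
Call a vertex \emph{free} if it lies on no idle edge. The other vertices do not move, so some vertex is free. The adversary maintains an interval $I$, of length $\ell$, such that for all $t\in I$ the tuple $W(t)$ is feasible and its free vertices have margin at least $\ell$ in all past queries.

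Given a query, it takes $t$ from Lemma~\ref{lem:dodge} and returns the midpoint answer for $W(t)$. The free vertices of $W(t)$ have margin at least $c\ell^2$. So the invariant holds on a subinterval of length $c'\ell^2$ containing $t$. After $T$ rounds, $\ell\ge2^{-2^{O(T)}}$, and $\Phi$ contains a Jung simplex together with all points within $\ell$ of one of its vertices. By Lemma~\ref{lem:centers}(c), $\rad\Phi\ge J+c\ell^2$.

\paragraph{A slide: the triply exponential bound.}
Each oriented idle edge $e$ has a fixed functional $v_e$ and a fixed slab $\{x:|v_e(x)-r_e|\le1/2\}$. The adversary labels each query \emph{soft} or \emph{hard}. It maintains integers $a<b$ and an interval $I$ of length $\sigma_a$ such that
\begin{itemize}
\item every soft query is within $\sigma_b$ of some $v_e$, and was answered with $r_e$;
\item for all $t\in I$, all vertices of $W(t)$ have margin at least $\sigma_a$ in every hard query.
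\end{itemize}
Initially $a$ is a large constant $a_0$, and $b=a_0+2^{T+3}$.

Given a query $v$, put $k=\lfloor(a+b)/2\rfloor$. If $|v-v_e|_*\le\sigma_k$ for some idle $e$, the query is soft. The adversary answers $r_e$ and sets $b=k$. Otherwise the query is hard. By Lemmas~\ref{lem:queries}(a) and~\ref{lem:dodge}, there is $t\in I$ with $|v(e(W(t)))|\le1-c\sigma_k^2$ for \emph{all} edges. The adversary returns the midpoint answer for $W(t)$, in which all vertices have margin at least $c\sigma_k^2$. It shrinks $I$ to an interval of length $\sigma_k^4$ containing $t$, and sets $a=k+2$. The invariant is preserved because $a_0$ is large.

In each round $b-a+4$ loses at most half its value. Hence $b-a\ge4$ throughout, and $\sigma_b\le\sigma_a^{16}$.

It remains to find a feasible set of large radius, which also shows that the answers are legal. Fix $t$ in the final interval. Let $o$ be the center of $W=W(t)$, and let $x$ be an endpoint of an edge that is not idle. At most $d-1$ idle edges meet $x$, so their functionals vanish on some unit vector $h$. Choose its sign so that $g_{x-o}(h)\ge0$, and put
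\[
p=x+\tfrac12\sigma_ah,\qquad Y=W\cup\{p\}.
\]
By \eqref{eq:convex}, $\|p-o\|\ge J+c\sigma_a^2$. By Lemma~\ref{lem:centers}(c), $\rad Y\ge J+c\sigma_a^4$.

The set $Y$ lies in the slab of every idle edge. For edges at $x$ this follows from the choice of $h$. In the slab of any other edge, $x$ has margin at least $c$, by Lemma~\ref{lem:queries}(a) and because $W$ is equilateral. Moreover, the average of the vertices of $W$ has margin at least $1/(d+1)$ in each of these slabs.

Contract $Y$ towards this average by the factor $1-C\sigma_b$. The sets involved are uniformly bounded, so for large $C$ the result satisfies all soft queries. Points move by $O(\sigma_b)\le\sigma_a/2$, so it also satisfies all hard queries. Therefore
\[
\rad\Phi\ge(1-C\sigma_b)(J+c\sigma_a^4)\ge J+\sigma_b\ge J+2^{-2^{a_0+2^{T+3}}}.
\]
This establishes the first three rows of the table.

\subsection{Proof of Main Theorem~\ref{thm:char}: pairs that are not rigid}\label{sec:nonrigid}

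\subsubsection{Upper bounds}

The polynomial bound is Lemma~\ref{lem:queries}(c). Assume now that the robust Jung inequality holds with exponent $1/2$. We show that $O(k)$ queries give excess at most $2^{-k}$. We use twice the classical fact that a compact convex set $P\subset\R^d$ with centroid $0$ satisfies $-P\subseteq dP$.

\paragraph{Preprocessing.}
Use $O(1)$ queries to ensure $\diam\Phi\le1+\frac1{2d}$ and $\rad\Phi\le J+1$. Move the origin to the centroid of $\Phi$. From now on every $x\in\Phi$ has $|x|\le1-q$, where $q=1/(2d+2)$.

\paragraph{The invariant.}
The strategy runs in stages, with parameter $\eta=1,\frac12,\frac14,\dots$. It uses constants $\nu,\kappa\in(0,1]$, chosen below in this order. For $x\in\Phi$ define
\[
\cC_\eta=\{o:\Phi\subseteq B(o,J+2\eta)\},\qquad D(x)=\max_{o\in\cC_\eta}\bigl(J+2\eta-\|x-o\|\bigr).
\]
At the start of each stage there is a $\kappa$-Lipschitz function $s:\R^d\to(0,1]$, the local mesh size, such that:
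\begin{enumerate}
\item[(I1)] $\rad\Phi\le J+\eta$;
\item[(I2)] $s(x-y)^2\le\nu\max\{D(x),D(y)\}$ for all $x,y\in\Phi$;
\item[(I3)] every $u$ with $1\le|u|\le2$ is within $s(u)$ of a \emph{net point} $z$, for which $v_z$ has been queried.
\end{enumerate}
We enforce (I3) greedily: while some $u$ violates it, we make $u$ a net point and query $v_u$. Queries shrink $\Phi$ and so can only increase $D$. Initially $D\ge1$, and we take $s\equiv\sqrt\nu$.

\paragraph{Step 1: Shrinking to diameter one.}
Put $\tilde x=(1-\mu D(x))x$ for $x\in\Phi$. Here $\mu$ is a constant so small that $\mu D\le1$ and $\|x-\tilde x\|\le D(x)/(4d+4)$. Suppose $D(x)\ge D(y)$. By (I2), (I3) and Lemma~\ref{lem:queries}(a), we have $|x-y|\le1+C\nu D(x)$. Hence
\[
|\tilde x-\tilde y|\le(1-\mu D(x))|x-y|+\mu(D(x)-D(y))|y|\le1+(C\nu-q\mu)D(x).
\]
Choose $\nu\le q\mu/C$. Then the compact set $S=\{\tilde x:x\in\Phi\}$ has diameter at most $1$.

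\paragraph{Step 2: The excess has already halved.}
Let $o_0$ be the centroid of $\cC_\eta$. A nonnegative concave function on $\cC_\eta$ takes at least a $1/(d+1)$ fraction of its maximum at $o_0$. So $\|x-o_0\|\le J+2\eta-D(x)/(d+1)$ for all $x\in\Phi$. For any $o_1\in\cC(S)$, the point $o^*=\frac34o_1+\frac14o_0$ therefore satisfies
\begin{equation}\label{eq:half}
\|x-o^*\|\le\frac34\Bigl(J+\frac{D(x)}{4d+4}\Bigr)+\frac14\Bigl(J+2\eta-\frac{D(x)}{d+1}\Bigr)\le J+\frac\eta2\qquad(x\in\Phi).
\end{equation}
This is (I1) for the next stage. By \eqref{eq:half}, if $o\in\cC_\eta$ then $\frac23o^*+\frac13o\in\cC_{\eta/2}$. Using this center shows that when $\eta$ is halved, $D(x)$ keeps at least a third of its value.

\paragraph{Step 3: Refining at boundedly many points.}
Since $o^*,o_0\in\cC_\eta$,
\[
D(x)\ge J+2\eta-\|x-o^*\|\ge\tfrac34\bigl(J-\|x-o_1\|\bigr)\ge\tfrac34\bigl(J-\|\tilde x-o_1\|-\tfrac14D(x)\bigr).
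\]
As $o_1\in\cC(S)$ was arbitrary, $\dep_S(\tilde x)\le2D(x)$. The robust Jung inequality now gives a set $M$ of $O(1)$ points with $\dist(x,M)\le C\sqrt{D(x)}$ for all $x\in\Phi$. Replace $s$ by
\[
s'(u)=\min\Bigl\{s(u),\ \min_{z\in M-M}\bigl(\tfrac18s(z)+\kappa|u-z|\bigr)\Bigr\}.
\]
To check (I2), let $u=x-y$ and $\Delta^2=\nu\max\{D(x),D(y)\}$. Some $z\in M-M$ has $|u-z|\le L\Delta$, for a constant $L\ge1$ that does not depend on $\kappa$. Choose $\kappa=1/(4L)$. Then $s(z)\le s(u)+\Delta/4\le2\Delta$, and so $s'(u)\le\Delta/2$. By Step~2, this gives (I2) for the next stage. We finish the stage by restoring (I3).

\paragraph{Counting the queries.}
The count follows the local feature size argument from mesh generation \cite{Rup}. Let $\Psi=\int_{|u|\le3}s(u)^{-d}\,du$. The function $s$ only decreases with time. So if a net point $z$ was added after $z'$, then $s(z)<|z-z'|$, and by the Lipschitz property $s(z')<2|z-z'|$. Hence the sets $\{u:|u-z|\le s(z)/3\}$ are disjoint. Each contributes at least $c$ to $\Psi$, so there are $O(\Psi)$ net points.

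Since $s(u)\le s(z)+\kappa|u-z|$, one stage increases $\Psi$ by at most
\[
\sum_{z\in M-M}\int_{\R^d}\Bigl[\bigl(\tfrac18s(z)+\kappa|u|\bigr)^{-d}-\bigl(s(z)+\kappa|u|\bigr)^{-d}\Bigr]du.
\]
Each integral converges, because the integrand decays like $|u|^{-d-1}$. By scaling, it does not depend on $s(z)$. Thus $k$ stages cost $O(k)$ queries.

\subsubsection{Lower bounds}

\paragraph{The exponential bound.}
Let $W$ be a Jung simplex with center $o$ and a vertex $x$ that is not a corner. Let $Y=\{y\in W:|x-y|=1\}$. Separation gives a unit vector $h$ satisfying the first two inequalities below. The third holds when $u$ is the average of the vectors $w-x$ over $w\in W$.
\begin{equation}\label{eq:flex}
g_{x-o}(h)\ge0,\qquad v_{x-y}(h)\le0,\qquad v_{x-y}(u)\le-\frac1{d+1}\qquad(y\in Y).
\end{equation}
For a small constant $\kappa>0$ and small $s>0$, put $p=x+sh+\kappa s^2u$. By \eqref{eq:convex}, $\|p-o\|\ge J+cs^2$. So $\rad(W\cup\{p\})\ge J+cs^4$.

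The adversary returns midpoint answers for $W$. Write each answered query as two constraints of the form $v(\cdot)\le r+\frac12$, and set
\[
\rho(v)=\min\Bigl\{1,\ \min_{y\in Y}|v-v_{x-y}|_*\Bigr\}.
\]
Lemma~\ref{lem:queries} gives $r+\frac12-v(x)\ge c\rho(v)^2$. Since $|p-x|\le2s$, \eqref{eq:flex} gives $v(p-x)\le2s\rho(v)$. When $\rho(v)<1$ it even gives $v(p-x)\le2s\rho(v)-\kappa s^2/(d+1)$. So $p$ satisfies the constraint unless $c's\le\rho(v)\le Cs$.

Each constraint thus excludes $O(1)$ values of the form $s=2^{-j}$. Some small $s\ge2^{-O(T)}$ is excluded by none of them, and $\rad\Phi\ge J+2^{-O(T)}$.

\paragraph{The polynomial bound.}
Let $\theta<1/2$. Take $\gamma$, a set $S$ and a path $\Gamma\subseteq S$ from the third case of Theorem~\ref{thm:jung}. The adversary returns midpoint answers for $S$. Suppose that $\Phi\subseteq B(o,J+\eta^2)$ after $T$ rounds. Then $\Phi$ is a polytope with at most $(2T)^d$ vertices $y_j$.

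By Lemma~\ref{lem:centers}(b), $o$ is within $C\eta$ of $\cC(S)$. So every $x\in\Gamma$ has $\|x-o\|\ge J-C\eta$. Write $x$ as a convex combination $\sum\lambda_jy_j$. By \eqref{eq:convex},
\[
c\sum_j\lambda_j|y_j-x|^2\le\sum_j\lambda_j\|y_j-o\|^2-\|x-o\|^2\le C\eta.
\]
Thus every point of $\Gamma$ is within $C\sqrt\eta$ of a vertex. Since $\Gamma$ is connected, $\eta^\gamma\le C(2T)^d\sqrt\eta$. This fails for large $T$ if $\eta=T^{-K}$ with $K>d/(\frac12-\gamma)$. Hence the excess is at least $T^{-2K}$, and Main Theorem~\ref{thm:char} is proved. \qed

\subsection{Proof of Main Theorem~\ref{thm:examples}}

In this section $|\cdot|$ is Euclidean, and $z_1,\dots,z_d$ are the coordinates of $z$ in the standard basis $e_1,\dots,e_d$.

\paragraph{Doubly exponential.}
For the Euclidean loss, the Jung simplices are the regular simplices of edge $1$, by the equality case of Jung's theorem. With the center at $0$ we have $x_i=\frac1{d+1}\sum_j(x_i-x_j)$, so the pair is rigid. Choose a skew-symmetric matrix $\Omega$ that annihilates no edge of such a simplex $W$. Then $e^{t\Omega}W$ is a swing.

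\paragraph{Selecting Jung simplices.}
Let $P\ge0$ be a homogeneous polynomial of degree $2n$ that vanishes on the vertices of some regular simplex centered at $0$. For small $\kappa>0$,
\[
\|z\|=|z|\bigl(1-\kappa P(z)/|z|^{2n}\bigr)
\]
is a regular norm. It is at most $|z|$. Equality holds exactly on $\{P=0\}$, and there the derivatives agree too. By Lemma~\ref{lem:centers}(a), centered regular simplices inside $\{P=0\}$ keep their radius, so $J$ is unchanged.

Conversely, a Jung simplex of the new norm has Euclidean radius $J$ and at most $d+1$ vertices, so it is regular. By uniqueness, its Euclidean center is also its new center. Its vertices are then at distance $J$ from the center in both norms. So, up to translation, the Jung simplices are exactly the centered regular simplices of edge $1$ inside $\{P=0\}$. The derivatives at their vertices are unchanged, so the pair is rigid.

\paragraph{Eventually zero.}
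Let $P(z)$ be the product of the squared distances from $z$ to the lines spanned by the vertices of one centered regular simplex. There are finitely many Jung simplices up to translation, and hence no motion. Letting $\kappa\to0$ proves the second item of the theorem.

\paragraph{Triply exponential.}
Let $d=4$, write $m=z_1^2+z_2^2$, and take
\[
P(z)=|z|^4z_1^2z_2^2+m^2\bigl(m-\tfrac58|z|^2\bigr)^2.
\]
The vertices of a centered regular simplex of edge $1$ have $|z|^2=2/5$. So $P$ vanishes on them exactly when their projections to the first two coordinates lie in $\{0,\pm e_1/2,\pm e_2/2\}$.

Disjoint edges of a regular simplex are orthogonal. Position the simplex so that $x_0-x_1=e_1$ and $x_2-x_3=e_2$. Then its projections are as required. Rotating the last two coordinates gives a motion whose idle edges are these two. Their slabs $\{|z_1|\le\frac12\}$ and $\{|z_2|\le\frac12\}$ stay in place, so this motion is a slide.

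In any centered Jung simplex, the vertices sum to zero and span $\R^4$, so all four nonzero projections occur. Two vertices with projections $\pm e_1/2$ are at distance $1$, so they differ by exactly $e_1$. The same holds for $e_2$. The projections cannot change along a path of centered Jung simplices, so every motion has two disjoint idle edges. A swing would therefore fix four vertices. They determine the fifth up to a reflection, so no edge could move. Hence there is no swing.

\paragraph{Exponential and polynomial.}
Write $z=(z_1,z')$ and let $\|z\|^2=z_1^2+a|z'|^2$, with $0<a\le1/3$. Every set of diameter at most $1$ lies in a body of constant width $1$, and such a body has a chord of length $1$ parallel to $e_1$ \cite{Egg}. So, after a translation, the set lies in the lens $\{z:|z\pm e_1/2|\le1\}$. There $|z'|^2\le\frac34-|z_1|-z_1^2$, which gives
\[
\tfrac14-\|z\|^2\ge\tfrac13|z_1|(1-2|z_1|)+(\tfrac13-a)|z'|^2\ge0.
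\]
Thus $J=1/2$ and $\{\pm e_1/2\}$ is a Jung simplex. In particular the pair is not rigid.

If $a<1/3$, a point of depth $\eta$ has $\frac14-\|z\|^2\le\eta$. So $|z'|^2\le C\eta$ and $\frac14-z_1^2\le C\eta$. The point is therefore within $C\sqrt\eta$ of $\pm e_1/2$, and $\theta=1/2$.

If $a=1/3$ and $d\ge3$, add to $\{\pm e_1/2\}$ a short arc of the sphere $\{z_1=0,\ |z'|^2=3/4\}$. The resulting set has diameter $1$, and the whole arc has depth $0$. So $\theta=0$. \qed

\section{Open directions}\label{sec:open}

Regularity excludes the $\ell_p$ norms for $p\ne2$, as well as the operator and trace norms of matrices. Does the list of five rates remain complete for all semialgebraic norms? Our proofs use smoothness and positive curvature throughout, so they do not answer this.

We also leave open the constants hidden in the rates. In particular, we do not know whether the excess error in the last row is always $T^{-\alpha+o(1)}$ for a single exponent $\alpha$, or how to read $\alpha$ from the geometry.

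\appendix

\section{Robust Jung Theorem}\label{app:jung}

A connected set covered by $N$ sets of diameter $\rho$ has diameter at most $N\rho$. So paths of diameter at least $c\eta^\gamma$ and depth at most $\eta$, for arbitrarily small $\eta$, force $\theta\le\gamma$. Given this, Theorem~\ref{thm:jung} follows from Lemmas~\ref{lem:one}, \ref{lem:half} and~\ref{lem:dichotomy}.

\begin{lemma}\label{lem:one}
A rigid pair satisfies the robust Jung inequality with exponent $1$.
\end{lemma}

\begin{proof}
Let $S$ be compact, with $\diam S\le1$ and center $o$. Cover $S^{d+1}$ by $O(1)$ compact subsets whose diameter is at most a small constant $\rho$. In each, choose a tuple of maximal radius. Let $M$ consist of the entries of these tuples.

Let $x\in S$ have depth $\eta$. We may assume that $\eta$ is small, since $\dist(x,M)\le1$. As $o\in\cC(S)$, we have $\rad S\ge\|x-o\|\ge J-\eta$. Take the points $x_i$ of Lemma~\ref{lem:centers}(a), and follow the ray from $g_{x-o}$ through $0$ to its last point in the convex hull of the $g_{x_i-o}$. This shows that $0$ is a convex combination of $g_{x-o}$ and $d$ of the $g_{x_i-o}$. By the converse in the same lemma, $x$ belongs to a tuple $W\in S^{d+1}$ of radius at least $J-\eta$.

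Some chosen tuple $A$ has $|W-A|\le\rho$ and $\rad A\ge J-\eta$. By \eqref{eq:loj}, it is within $\rho_0$ of $\cW$. Answer the edges of $A$ with midpoint answers for $S$, and apply Lemma~\ref{lem:apex} to both $A$ and $W$. This gives
\[
|W-A|\le|W-A^+|+|A-A^+|\le C(|W-A|^2+\eta).
\]
For small $\rho$ it follows that $\dist(x,M)\le|W-A|\le C\eta$.
\end{proof}

\begin{lemma}\label{lem:half}
If the pair is not rigid, then $\theta\le1/2$.
\end{lemma}

\begin{proof}
Take $W,o,x,Y,h,u$ as in \eqref{eq:flex}, and put $p(s)=x+sh+Ks^2u$ for a large constant $K$. For small $s$ and $y\in Y$, Lemma~\ref{lem:queries}(a) gives
\[
|p(s)-y|\le1-\frac{Ks^2}{d+1}+Cs^2\le1,
\]
since $C$ does not depend on $K$. So $S=W\cup\{p(s):0\le s\le s_0\}$ has diameter at most $1$ for small $s_0$, and $\cC(S)=\{o\}$. Also
\[
\|p(s)-o\|\ge J+g_{x-o}(p(s)-x)\ge J-CKs^2.
\]
Hence $S$ contains a path of diameter at least $c\sqrt\eta$ and depth at most $\eta$, for every small $\eta$.
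\end{proof}

Depth is defined for arbitrary compact sets, which do not form a finite-dimensional family. The next lemma reduces to sets of bounded size. It is a quantitative Helly statement in the spirit of \cite{BKP,Nas}. For a finite set $W$ of diameter at most $1$, put
\[
f_W(x)=\max_{o\in\cC(W)}\bigl(J-\|x-o\|\bigr)_+.
\]

\begin{lemma}\label{lem:helly}
There is $m=m(d)$ such that every compact $S$ with $\diam S\le1$ has a subset $W$ of at most $m$ points with $f_W\le4d\,\dep_S$ on $S$.
\end{lemma}

\begin{proof}
If $\rad S=J$, take a Jung simplex $W\subseteq S$. Then $\cC(W)=\cC(S)$.

Otherwise $\cC(S)=\bigcap_{x\in S}B(x,J)$ has interior points. By John's theorem, in suitable affine coordinates we have $Q\subseteq\cC(S)\subseteq dQ$, where $Q$ is the Euclidean unit ball. Fix a $\frac12$-net of the boundary of $2dQ$ in these coordinates. For each net point $z$, choose $x\in S$ with $z\notin B(x,J)$, and let $W$ consist of the chosen points.

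The convex set $\cC(W)$ contains $Q$ and no net point. If it contained a point $y$ on the boundary of $4dQ$, it would contain $\frac12y+\frac12Q$, and hence a net point. So $\cC(W)\subseteq4dQ$. Thus for $o\in\cC(W)$, both $0$ and $o/(4d)$ lie in $\cC(S)$. By concavity, every $x\in S$ has
\[
\dep_S(x)\ge J-\|x-o/(4d)\|\ge\frac{J-\|x-o\|}{4d}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dichotomy}
Either the robust Jung inequality holds with exponent $1/2$, or the paths in the third case of Theorem~\ref{thm:jung} exist for some $\gamma\in(0,1/2)$.
\end{lemma}

\begin{proof}
We use the facts (T1)--(T3) of Appendix~\ref{app:tame}. Let $W$ range over the $m$-tuples of diameter at most $1$ that contain $0$, and put
\[
Z_W=\{x:|x-w|\le1\text{ for all }w\in W\}.
\]
The sets $\{x\in Z_W:f_W(x)\le\eta\}$ form a definable family. So they have boundedly many connected components. Let $\omega(\eta)$ be the supremum, over all $W$, of the diameters of these components. This function is definable, nondecreasing and bounded. By (T3), there are two cases.

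In the first case, $\omega(\eta)>\eta^\gamma$ for some $\gamma\in(0,1/2)$ and all small $\eta$. Then some component contains a path $\Gamma$ of diameter $\eta^\gamma$. The set $S=W\cup\Gamma$ has diameter at most $1$, and $\dep_S\le f_W\le\eta$ on $\Gamma$.

In the second case, $\omega(\eta)\le C\sqrt\eta$ for all $\eta\ge0$. Choosing one point in each component verifies the hypothesis of Lemma~\ref{lem:scales}, with $\phi_1$ the identity. So every $W$ has a set $M$ of $O(1)$ points with $\dist(x,M)\le C\sqrt{f_W(x)}$ on $Z_W$. Given $S$, take $W$ from Lemma~\ref{lem:helly} and translate so that $0\in W$. Since $S\subseteq Z_W$, the inequality follows.
\end{proof}

\section{Tools from tame geometry}\label{app:tame}

\emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an}}$, that is, globally subanalytic. A regular norm is definable because its unit sphere is a compact analytic manifold. We use the following standard facts \cite{BiM,vdD,DM}.
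\begin{enumerate}
\item[(T1)] Sets and maps given by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable choice function.
\item[(T2)] Each member of a definable family is a union of boundedly many connected analytic manifolds. The connected components of the members are path connected and form a definable family. A definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in definable families.
\item[(T3)] A definable function on $(0,1)$ either vanishes near $0$ or is asymptotic at $0$ to $a\eta^\gamma$, with $a\ne0$ and $\gamma$ rational.
\item[(T4)] \emph{(\L ojasiewicz inequality.)} If $F,G$ are continuous definable functions on a compact set and $G$ vanishes wherever $F$ does, then $|G|\le C|F|^\gamma$ for some $C$ and some rational $\gamma>0$.
\end{enumerate}
By (T1), the functions $\rad$, $\beta$, $f_W$, $\pi_E$ and the set $\cW$ are definable.

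The next lemma turns a short list for each scale into a single short list for all scales.

\begin{lemma}[One list for all scales]\label{lem:scales}
Let the sets $Z_\xi$ and the maps $f_\xi:Z_\xi\to[0,\infty)$ and $\phi_1,\dots,\phi_k:Z_\xi\to K$ be definable jointly with the parameter $\xi$, where $K\subset\R^d$ is compact and definable. Let $\gamma>0$ be rational. Suppose that for every $\xi$ and every $\sigma\ge0$, some set $U\subseteq K$ of at most $n$ points satisfies
\[
\min_e\dist(\phi_e(z),U)\le C\sigma^\gamma\qquad\text{whenever }f_\xi(z)\le\sigma.
\]
Then there are $N,C'$ such that for every $\xi$, some set $U\subseteq K$ of at most $N$ points satisfies
\[
\min_e\dist(\phi_e(z),U)\le C'f_\xi(z)^\gamma\qquad\text{for all }z\in Z_\xi.
\]
\end{lemma}

\begin{proof}
Choose the points $u_1(\sigma),\dots,u_n(\sigma)$ definably in $(\xi,\sigma)$, and fix a large constant $L$. By (T2), the half-line $(0,\infty)$ splits into at most $p$ points and open intervals, with $p$ independent of $\xi$, as follows. On each interval, each coordinate $y$ of each $u_j$ is $C^1$ and satisfies one of
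\[
y'>L\sigma^{\gamma-1},\qquad y'<-L\sigma^{\gamma-1},\qquad|y'|\le L\sigma^{\gamma-1}
\]
throughout. Let $U$ consist of the points $u_j(0)$ and the limits of the $u_j$ at the left ends of the intervals.

Let $\sigma=f_\xi(z)$. If $\sigma=0$, the points $u_j(0)$ suffice. Otherwise, for each scale $\tau=2^i\sigma$ with $0\le i\le knp$, there are $e,j$ with $|\phi_e(z)-u_j(\tau)|\le C\tau^\gamma$. Two of these scales, $\tau<\tau'$, share the same $e$, the same $j$ and the same interval. Hence
\[
|u_j(\tau)-u_j(\tau')|\le2C(\tau')^\gamma.
\]
A coordinate satisfying one of the first two alternatives would change by at least $L(1-2^{-\gamma})(\tau')^\gamma/\gamma$. For large $L$ this is impossible, so all coordinates of $u_j$ satisfy the third. Integrating it shows that $u_j(\tau)$ is within $O(\tau^\gamma)$ of $U$. Since $\tau\le2^{knp}\sigma$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
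By (T2), there is $m$ such that every fiber of $\pi_E$ in $\cW_0$ is a union of fewer than $m$ connected analytic manifolds. On each of them, some edge vector $e(W)$ with $e\notin E$ is constant. Indeed, otherwise analyticity provides a tangent vector along which all these edges have nonzero derivative. A short path in the manifold with that tangent is a motion whose set of idle edges is $E$, and $\pi_E$ is constant along it. This is a slide in the case of slab data, and a swing in the case of position data, contrary to the assumption.

So among any $m$ tuples in one fiber, two agree on an edge outside $E$. By (T4) on $\cW_0^m$,
\[
\min_{a\ne b}\ \min_{e\notin E}|e(W^a)-e(W^b)|\le C\max_{a,b}|\pi_E(W^a)-\pi_E(W^b)|^\gamma.
\]
Given $\xi$ and $\sigma\ge0$, consider the tuples in $\cW_0$ with $|\pi_E(W)-\xi|\le\sigma$. Take a maximal family of them in which any two differ by more than $C(2\sigma)^\gamma$ on every edge outside $E$. It has fewer than $m$ members. By maximality, each tuple under consideration has an edge outside $E$ within $C(2\sigma)^\gamma$ of an edge of a member.

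This is the hypothesis of Lemma~\ref{lem:scales}, with $K$ the unit sphere, $f_\xi(W)=|\pi_E(W)-\xi|$, and the maps $W\mapsto e(W)$ for $e\notin E$. Its conclusion is the claim.
\end{proof}

\end{document}
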